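# Sharp Worst-Case Consensus Gains for Distributed State Estimation with ODEFTC

Claude

*Autonomous unpublished manuscript*

**Abstract.** ODEFTC is a distributed Kalman–Bucy filter whose error covariance approaches the centralized one as a consensus gain grows. We determine how large this gain must be when the designer knows only the undirected, connected graph and a bound $g$ on the total measurement information. The worst case is taken over uniformly observable linear time-varying systems of any dimension, under the usual boundedness and Riccati convergence assumptions.

We first find the exact stability threshold. Within a factor $3/2$, it is $g$ times the mean time that a random walker needs to reach the least accessible node. On every graph it is at least three times a value previously stated to be sufficient. Above the threshold, a semidefinite program gives the exact worst ratio between the distributed and centralized covariances, and time-invariant systems are as bad as time-varying ones.

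For $0<\varepsilon\le1$, the gain that guarantees a ratio $1+\varepsilon$ is $g/\varepsilon$ times the mean time that two walkers need to be at the worst node simultaneously, up to a factor between a constant and $O((\ln\ln N)^2)$ for $N$ nodes. This factor cannot be removed: on a ring, the required gain is asymptotic to $gN^2\ln N(\ln\ln N)^2/(2\pi^3\varepsilon)$.

**Keywords:** Distributed state estimation, Kalman filtering, consensus, worst-case analysis, random walks.

## 1 Introduction

This note concerns the tuning of consensus-based Kalman filters. A sensor network observes a continuous-time linear stochastic system, and every node estimates the state from its own measurement and the estimates of its neighbors. The benchmark is the centralized Kalman–Bucy filter [1]. Disagreement between neighbors is corrected through a consensus gain $\kappa$. A large gain forces short steps in a digital implementation, so it matters how much gain is needed.

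For linear time-invariant (LTI) systems, [2] proved that the covariance at each node tends to the centralized one as $\kappa\to\infty$. The ODEFTC algorithm [3] extends that filter to linear time-varying (LTV) systems. The note [4] states the same limit in the LTV case, together with a stabilizing gain that depends only on the graph and on bounds for the measurement model. The available estimates of the gap at a finite gain, however, depend on the system. The bound in [4] involves the extreme eigenvalues of the Riccati solution, while the expansions in $1/\kappa$ of [5] and the discrete-time bounds of [6] concern a fixed model. This suggests a question that we have not found in the literature: can the gain for a prescribed *accuracy* also be chosen without knowing the system, and what is the least such gain?

We answer it for the class of systems in Section 2.4. Theorem 1 gives the exact worst-case covariance ratio at every gain, and it corrects the stability bound of [4]. Theorem 2 expresses the required gain through the heat kernel of the graph, with an error that is uniform over graphs.

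## 2 Preliminaries

### 2.1 Notation

The communication graph is undirected and connected, with $N\ge2$ nodes and Laplacian $L$. Its nonzero eigenvalues are $\lambda=\lambda_2\le\dots\le\lambda_N$, with orthonormal eigenvectors $\omega_l$. They lie in $[N^{-2},N]$. The pseudoinverse of $L$ is $L^+$. Let $u_1,\dots,u_N$ be the standard basis of $\mathbb R^N$, and set
$$E_k=u_ku_k^\top,\qquad U=\mathbf 1\mathbf 1^\top,\qquad H=I-U/N,\qquad b_k=Nu_k-\mathbf 1 .$$
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for a Hilbert space norm, by default that of $L^2(0,\infty)$. The imaginary unit is $\imath$. The letter $K$ denotes absolute constants, which may change between occurrences.

### 2.2 The ODEFTC Algorithm

The state $x\in\mathbb R^n$ and the measurements obey
$$\dot x=A(t)x+w,\qquad y_i=C_i(t)x+v_i .$$
The white Gaussian noises $w$ and $v_i$ have intensities $W(t)\succeq0$ and $R_i(t)\succ0$. The initial state is Gaussian with covariance $P_0$, and all of these are independent. Put $G_i=C_i^\top R_i^{-1}C_i$ and $G=\sum_iG_i$.

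Starting from deterministic initial values, node $i$, with neighbor set $\mathcal N_i$, runs
$$\begin{aligned}
\dot{\hat x}_i&=A\hat x_i+NP_iC_i^\top R_i^{-1}(y_i-C_i\hat x_i)+\kappa P_i\sum_{j\in\mathcal N_i}(\hat x_j-\hat x_i),\\
\dot P_i&=AP_i+P_iA^\top+W-P_i\hat Z_iP_i .
\end{aligned}\tag{1}$$
The matrices $\hat Z_i$ come from a protocol that reaches $\hat Z_i=G$ in fixed time and does not involve $\kappa$ [3]. The true error covariance is $\mathcal P_i=\operatorname{cov}\{x-\hat x_i\}$.

### 2.3 Optimal Centralized Filter

The Kalman–Bucy filter that uses all measurements has error covariance $P(t)$, where
$$\dot P=AP+PA^\top+W-PGP,\qquad P(0)=P_0 .\tag{2}$$
We call (1) with $P_i\equiv P$ the *nominal filter*. For constant $G_i$, it is ODEFTC initialized at $P_i(0)=P_0$ and $\hat Z_i(0)=G$. In the LTI case with stationary $P$, it is the filter of [2].

### 2.4 Assumptions

Fix $g>0$. We work in the setting of [3, 4].

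**Assumption 1.** The matrices $A,W,G_i$ are bounded and piecewise continuous, and $G(t)\preceq gI$.

**Assumption 2.** The system is uniformly completely observable: for some $t_0,c_0>0$, the transition matrix $\Phi$ of $A$ satisfies $\int_t^{t+t_0}\Phi(s,t)^\top G(s)\Phi(s,t)\,ds\succeq c_0I$ for all $t\ge0$.

**Assumption 3.** There are $p_1,p_2>0$ with $p_1I\preceq P(t)\preceq p_2I$. The matrices $P_i(t)$ are bounded, and $P_i(t)-P(t)\to0$.

Assumption 3 collects the properties recorded in [4, Remark 1 and Theorem 1]. A system, with its filter initialization, is *admissible* if it satisfies Assumptions 1–3. Only the graph and $g$ are fixed. The dimension $n$ and all other constants may vary.

### 2.5 Auxiliary Results

Let $\psi=(\psi_k)$ be a family in a real Hilbert space. An operator $\mathcal T\succeq0$ *encloses* $\psi$ if $\langle\psi_k,z\rangle^2\le\langle z,\mathcal Tz\rangle$ for all $k$ and $z$. Define
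$$\tau(\psi)^2=\inf\{\operatorname{tr}\mathcal T:\ \mathcal T\text{ encloses }\psi\}.$$
This is the least sum of squared semiaxes of a centered ellipsoid containing the family. For the columns of a matrix, $\tau$ is the factorization norm denoted by $\gamma_F$ in [7].

**Lemma 1.**

- (a) $\tau$ is homogeneous, and $\tau(\psi+\psi')\le\tau(\psi)+\tau(\psi')$.
- (b) $\tau^2$ is subadditive under countable unions, and $\sup_k\|\psi_k\|^2\le\tau(\psi)^2\le\sum_k\|\psi_k\|^2$.
- (c) $\tau$ does not increase under a linear contraction, or on passing to the closed absolutely convex hull.
- (d) For a $C^1$ curve $c$ on an interval containing $t_1$, and any $\alpha>0$,
$$\tau(c)^2\le\|c(t_1)\|^2+\int\big(\alpha\|c\|^2+\alpha^{-1}\|c'\|^2\big)\,dt .$$

*Proof.* For (a), use $(1+\alpha)\mathcal T+(1+\alpha^{-1})\mathcal T'$ and optimize over $\alpha$. For (b), add the operators, and note that $\tau$ of a single vector is its norm. For (c), a contraction $\mathcal B$ leads to $\mathcal B\mathcal T\mathcal B^*$, and the vectors enclosed by $\mathcal T$ form a closed absolutely convex set. For (d), integrating the derivative of $\langle c,z\rangle^2$ gives
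$$\langle c(t),z\rangle^2\le\langle c(t_1),z\rangle^2+\int\big(\alpha\langle c,z\rangle^2+\alpha^{-1}\langle c',z\rangle^2\big).\qquad\blacksquare$$

**Lemma 2.** Let $\psi_1,\dots,\psi_m$ be orthogonal, and let $\sigma_j=\psi_j+\dots+\psi_m$. Then $\tau(\sigma)\le(1+\log_2m)\|\sigma_1\|$. If the $\psi_j$ have equal norms, then $\tau(\sigma)=(1+o(1))\|\sigma_1\|(\ln m)/\pi$ as $m\to\infty$.

*Proof.* The first claim is the Rademacher–Menshov argument. Each $\sigma_j$ is a sum of at most one dyadic block of each length $2^l\le m$, with blocks counted from the end. The blocks of a given length are disjoint, so they have $\tau\le\|\sigma_1\|$ by Lemma 1(b). Now apply Lemma 1(a). The second claim is the result of [7] that the $m\times m$ triangular matrix of ones has $\gamma_F=(1+o(1))\sqrt m(\ln m)/\pi$. ∎

## 3 Worst-Case Performance of ODEFTC

Define the worst-case covariance ratio at node $i$ by
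$$\rho_i(\kappa)=\sup_{\text{admissible systems}}\ \limsup_{t\to\infty}\ \lambda_{\max}\big(P(t)^{-1}\mathcal P_i(t)\big).$$
Let $\theta_*$ be the least number such that
$$\theta_*L\succeq\tfrac12H+\tfrac1Nb_kb_k^\top\qquad(k=1,\dots,N).\tag{3}$$
Set $\kappa_*=g\theta_*$ and $h=N\max_kL^+_{kk}$. With $\theta=\kappa/g$, define
$$M_0=\tfrac12I,\qquad M_k=\theta L+NE_k-\tfrac12I\quad(1\le k\le N),\qquad M_{N+1}=\theta L,$$
and put $b_0=b_{N+1}=0$. Sums over $k$ always run from $1$ to $N$.

**Theorem 1.** Under Assumptions 1–3, the following properties hold.

1. If $\kappa>\kappa_*$, the error dynamics are uniformly exponentially stable for every admissible system. If $0<\kappa\le\kappa_*$, some admissible scalar LTI system has $\mathcal P_i(t)\to\infty$ at every node. Moreover,
$$h\le\theta_*\le\frac{3h}2,\qquad \frac3{2\lambda}\le\theta_*\le\frac{2N-1}{2\lambda}.\tag{4}$$
2. For $\kappa>\kappa_*$,
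$$\rho_i(\kappa)=1+\inf\big\{Y_{ii}:\ Y=Y^\top,\ \ M_aY+YM_a\succeq b_ab_a^\top,\ \ 0\le a\le N+1\big\}.\tag{5}$$
In this range, the supremum defining $\rho_i$ is unchanged if restricted to LTI systems with $n=N$ and $W\succ0$.
3. For $\kappa>\kappa_*$, the nominal filter satisfies $P(t)\preceq\mathcal P_i(t)\preceq\rho_i(\kappa)P(t)$ for all $t\ge0$. The function $\rho_i$ is nonincreasing, and
$$\rho_i(\kappa)\le1+\frac{N\kappa_*}{2(\kappa-\kappa_*)} .$$

**Remark 1.** For $R_i=I$, the gain stated to be sufficient in [4, Theorem 2 and Corollary 1] is $\kappa>g/(2\lambda)$. By (4), this is too small on every graph, by a factor between $3$ and $2N-1$. The proof of [4, Lemma 2] treats the average error and the disagreement as decoupled, but they are coupled when the $G_i$ differ. The conclusion of [4] that ODEFTC becomes optimal as $\kappa\to\infty$ is correct, and follows from item 3. Our proofs do not use the affected results.

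We analyze the nominal filter first, and complete the proof in Section 3.6.

### 3.1 Error and Covariance Dynamics

For the nominal filter, the stacked error $\mathbf e=\operatorname{col}(x-\hat x_i)$ has system matrix
$$A^*=I\otimes A-N\sum_kE_k\otimes PG_k-\kappa L\otimes P$$
and noise intensity $U\otimes W+N^2\sum_kE_k\otimes PG_kP$. As in [2, 4], consider the mismatch $X=\operatorname{cov}\{\mathbf e\}-U\otimes P$. Using (2), $LU=0$ and
$$N^2E_k-NE_kU-NUE_k+U=b_kb_k^\top,$$
we obtain
$$\dot X=A^*X+XA^{*\top}+\sum_kb_kb_k^\top\otimes PG_kP,\qquad X(0)=0 .\tag{6}$$
In particular, $X\succeq0$. Its $i$th diagonal block is $\mathcal P_i-P$.

### 3.2 The Stability Threshold

**Lemma 3.** The matrices $M_1,\dots,M_N$ are all positive definite if and only if $\theta>\theta_*$. In that case, $Y=\frac{N\theta_*}{2(\theta-\theta_*)}I$ is feasible in (5). The bounds (4) hold.

*Proof.* Write $f=c\mathbf 1+\tilde f$ with $\tilde f\perp\mathbf 1$. Completing the square gives
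$$f^\top M_kf=\tilde f^\top\big(\theta L-\tfrac12H-\tfrac1Nb_kb_k^\top\big)\tilde f+\tfrac N2(c+2\tilde f_k)^2 .$$
This proves the first claim. It also gives
$$M_k\succeq(\theta-\theta_*)L\succeq\frac{\theta-\theta_*}{N\theta_*}\,b_kb_k^\top\qquad(\theta>\theta_*),$$
which proves the second.

Since $b_k^\top L^+b_k=N^2L^+_{kk}$, the number $h$ is the least one with $hL\succeq b_kb_k^\top/N$ for all $k$. Hence $h\le\theta_*\le h+1/(2\lambda)$. Together with $h\ge\operatorname{tr}L^+\ge1/\lambda$, this gives the first pair of bounds.

Next, choose $k$ with $N\omega_2(k)^2\ge1$ and test (3) on $\omega_2$. This gives $\theta_*\lambda\ge3/2$. Finally, $b_kb_k^\top/N\preceq(N-1)H$ gives $\theta_*\lambda\le N-1/2$. ∎

**Lemma 4.** The stability and divergence claims in item 1 hold for the nominal filter.

*Proof.* Let $\theta>\theta_*$, and set
$$\mathcal D=\sum_kM_k\otimes G_k+\theta L\otimes(gI-G).$$
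By Lemma 3, $\mathcal D\succeq\mu I\otimes G$ for some $\mu>0$. We use the Lyapunov function $V=\mathbf e^\top(I\otimes P^{-1})\mathbf e$ of [4]. Along $\dot{\mathbf e}=A^*\mathbf e$, equation (2) yields
$$\dot V=-\mathbf e^\top\big(2\mathcal D+I\otimes P^{-1}WP^{-1}\big)\mathbf e\le-2\,\mathbf e^\top\mathcal D\mathbf e .$$
Also, $A^*-I\otimes A=-(I\otimes P)(\mathcal D+\frac12I\otimes G)$. The last factor is bounded and lies between $0$ and $(1+\frac1{2\mu})\mathcal D$. Therefore $|(A^*-I\otimes A)\mathbf e|^2\le c_1\mathbf e^\top\mathcal D\mathbf e$, where the constants $c_j$ do not depend on time.

Put $\mathcal I=\int_t^{t+t_0}\mathbf e^\top\mathcal D\mathbf e\,ds$. By variation of constants, $|\mathbf e(s)-(I\otimes\Phi(s,t))\mathbf e(t)|^2\le c_2\mathcal I$ on $[t,t+t_0]$. Assumption 2 then gives
$$c_0|\mathbf e(t)|^2\le(2/\mu+2gt_0c_2)\,\mathcal I .$$
Thus $V$ loses a fixed fraction of its value on every interval of length $t_0$. Uniform exponential stability follows.

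Now let $0<\theta\le\theta_*$. Choose $k$ such that the least eigenvalue $\mu$ of $M_k$ is nonpositive. Take
$$n=1,\quad A=g/2,\quad W=0,\quad P_0=1,\quad G_k=g,\quad G_j=0\ \ (j\ne k).$$
Then $P\equiv1$ and $A^*=-gM_k$, so (6) gives
$$X_{ii}(t)=g\int_0^t(u_i^\top e^{-gM_ks}b_k)^2\,ds .$$
By the Perron–Frobenius theorem, $\mu$ is simple and has a positive unit eigenvector $z$. Since $b_k=(M_k-\frac12I)\mathbf 1$, we have $z^\top b_k=(\mu-\frac12)z^\top\mathbf 1\ne0$. The integrand is therefore asymptotic to a positive multiple of $e^{-2g\mu s}$, and the integral diverges for every $i$. ∎

### 3.3 An Upper Bound for the Covariance

**Lemma 5.** If $Y$ is feasible in (5), then $X(t)\preceq Y\otimes P(t)$ for all $t\ge0$.

*Proof.* Let $\Delta=Y\otimes P-X$. Equations (2) and (6) give $\dot\Delta=A^*\Delta+\Delta A^{*\top}+\Xi$, with
$$\Xi=Y\otimes W+\theta(LY+YL)\otimes P(gI-G)P+\sum_k(M_kY+YM_k-b_kb_k^\top)\otimes PG_kP .$$
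The constraint with $a=0$ says that $Y\succeq0$. Together with the other constraints, it makes every term of $\Xi$ positive semidefinite. Since $\Delta(0)\succeq0$, variation of constants gives $\Delta(t)\succeq0$. ∎

### 3.4 Construction of Worst-Case Systems

We now turn dual solutions of (5) into systems. Obtaining worst-case instances from semidefinite programs is familiar from performance estimation [8]. Robust control offers other cases where a matrix inequality becomes exact once scalar parameters are replaced by operators [9]. Our construction moves a Gram matrix along a straight line, an idea that also appears in quantum query complexity [10].

Call a finite list $\mathcal F$ of pairs $(M_a,b_a)$, with $M_a$ symmetric of size $N$, *regular* if it contains $(M_0,b_0)=(\frac12I,0)$ and if $2yM_a\succeq b_ab_a^\top$ for some $y>0$ and all $a$. Let $\operatorname{val}_i(\mathcal F)$ be the infimum in (5) for this list.

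A *realization* consists of $n\times n$ matrices $Q_a\succ0$ and $J=-J^\top$, and a unit vector $z\in\mathbb R^n$. Its output $o=(o_a)$ is defined by
$$\dot f=\mathcal Af,\quad\mathcal A=I\otimes J-\sum_aM_a\otimes Q_a,\quad f(0)=u_i\otimes z,\quad o_a=(b_a^\top\otimes Q_a^{1/2})f .\tag{7}$$

**Lemma 6.** For a regular list, the supremum of $\|o\|^2$ over realizations is $\operatorname{val}_i(\mathcal F)$. Realizations with $n=N$ suffice.

*Proof.* For feasible $Y$, we have $\frac d{dt}f^\top(Y\otimes I)f\le-|o|^2$. Hence $\|o\|^2\le Y_{ii}$. The choice $Y=yI$ also shows, for an arbitrary initial condition, that
$$\|o\|\le\sqrt y\,|f(0)| .\tag{8}$$

For the converse, fix $\delta\in(0,1)$ and let $F=E_i+\delta(I-E_i)$. Every feasible $Y$ satisfies $\operatorname{tr}(F^2Y)\ge Y_{ii}$. The dual of minimizing $\operatorname{tr}(F^2Y)$ is
$$\text{maximize }\sum_ab_a^\top S_ab_a\quad\text{subject to}\quad S_a\succeq0,\quad\sum_a(M_aS_a+S_aM_a)=F^2 .$$
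It is strictly feasible: take $S_a$ to be a small multiple of $I$ for $a\ne0$, and solve for $S_0$. By Slater's theorem there is no duality gap. Mixing a nearly optimal point with a strictly feasible one gives feasible $S_a\succ0$ with objective at least $\operatorname{val}_i(\mathcal F)-\delta$.

Put $B=\sum_aM_aS_a$, so that $B+B^\top=F^2$, and choose
$$Q_a=F^{-1}S_aF^{-1},\qquad J=\tfrac12F^{-1}(B^\top-B)F^{-1}.$$
Identify $f=\operatorname{col}(f_j)$ with the matrix whose rows are $f_j^\top$. Then $\mathcal A$ maps $F$ to
$$FJ^\top-\sum_aM_aFQ_a=\tfrac12(B-B^\top)F^{-1}-BF^{-1}=-\tfrac12F .$$
The solution starting at $F$ is therefore $e^{-t/2}F$. Its output energy is $\sum_ab_a^\top FQ_aFb_a=\sum_ab_a^\top S_ab_a$.

Finally, take $z=u_i$. The initial condition in (7) corresponds to $E_i$, which is within Frobenius distance $\delta\sqrt N$ of $F$. By (8), the two outputs differ in norm by at most $\delta\sqrt{yN}$. Let $\delta\to0$. ∎

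**Lemma 7.** Let $\theta>\theta_*$. For each realization of the list in (5), there is an admissible LTI system with the same $n$ and with $W\succ0$ whose nominal filter satisfies
$$\lim_{t\to\infty}z^\top P^{-1/2}\mathcal P_i(t)P^{-1/2}z=1+\|o\|^2 .$$

*Proof.* Set $Q=\sum_kQ_k$ and $P=(Q+Q_{N+1})/g$. Choose $P_0=P$, $R_k=I$, and
$$C_k=Q_k^{1/2}P^{-1/2},\qquad W=P^{1/2}Q_0P^{1/2},\qquad A=P^{1/2}\big(J^\top+\tfrac12Q-\tfrac12Q_0\big)P^{-1/2}.$$
Then $0\prec G=P^{-1/2}QP^{-1/2}\prec gI$, and $P$ is a stationary solution of (2). The system is thus admissible.

Since $\kappa P=\theta(Q+Q_{N+1})$, substitution gives
$$(I\otimes P^{-1/2})A^*(I\otimes P^{1/2})=\mathcal A^\top .$$
By (6), $(I\otimes P^{-1/2})X(t)(I\otimes P^{-1/2})$ equals
$$\int_0^te^{\mathcal A^\top s}\Big(\sum_kb_kb_k^\top\otimes Q_k\Big)e^{\mathcal As}\,ds .$$
Evaluate this quadratic form at $u_i\otimes z$. ∎

### 3.5 Effect of the Transient in $P_i(t)$

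**Lemma 8.** For $\kappa>\kappa_*$ and any admissible system, the error dynamics of (1) are uniformly exponentially stable. The difference between their covariance and the nominal one tends to zero.

*Proof.* By Assumption 3, the system matrix and the noise intensity differ from the nominal ones by bounded terms that tend to zero. Lemma 4 and Grönwall's inequality give uniform exponential stability, so the covariance is bounded. Its difference from the nominal covariance then solves a Lyapunov equation with matrix $A^*$ and a vanishing forcing term. By Lemma 4, this difference tends to zero. ∎

### 3.6 Proof of Theorem 1

Item 1 follows from Lemmas 3, 4 and 8. In item 2, Lemmas 5 and 8 give the upper bound. The list in (5) is regular by Lemma 3, so Lemmas 6 and 7 give the matching lower bound through LTI systems with $n=N$ and $W\succ0$.

In item 3, the covariance bounds follow from $X\succeq0$ and Lemma 5, and the explicit estimate follows from Lemma 3. A feasible $Y$ satisfies $LY+YL\succeq0$, so it remains feasible when $\theta$ increases. Hence $\rho_i$ is nonincreasing. ∎

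## 4 Consensus Gain for a Prescribed Accuracy

The gain needed for a relative loss of at most $\varepsilon$ at all nodes is
$$\kappa_\varepsilon=\inf\{\kappa>0:\ \max_i\rho_i(\kappa)\le1+\varepsilon\}.$$
To describe it, consider the centered heat kernel $\phi_{ik}(s)=N[e^{-Ls}]_{ik}-1$ as an element of $L^2(0,\infty)$. Define
$$\gamma_i=\tau(\phi_{i1},\dots,\phi_{iN})^2,\qquad\gamma=\max_i\gamma_i,\qquad\beta=\max_i\int_0^\infty\phi_{ii}(s)^2\,ds .$$

**Theorem 2.** For the class defined by Assumptions 1–3, every connected undirected graph and every $0<\varepsilon\le1$, the following properties hold with an absolute constant $K$.

1. We have $h\le2\gamma$ and
$$\frac1{1+K\sqrt\varepsilon\,h/\gamma}\ \le\ \frac{\varepsilon\kappa_\varepsilon}{g\gamma}\ \le\ 1+K\sqrt\varepsilon\,h/\gamma .$$
2. We have $\beta\le\gamma\le K\beta\,\ln^2\!\big(3+\ln(\lambda_N/\lambda)\big)$. In particular, $\gamma/\beta=O((\ln\ln N)^2)$.
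3. On the ring, as $N\to\infty$,
$$\beta\sim\frac{N^2\ln N}{2\pi},\qquad\frac\gamma\beta\sim\frac{(\ln\ln N)^2}{\pi^2},\qquad\kappa_\varepsilon\sim\frac{gN^2\ln N\,(\ln\ln N)^2}{2\pi^3\varepsilon}.$$

**Remark 2.** Consider the random walk with generator $-L$, started at a uniformly chosen node. Its mean time to reach $i$ is $\int\phi_{ii}=NL^+_{ii}$ [11, Chapter 2]. For two independent walkers, the same formula shows that the mean time until both are at $i$ simultaneously is $\int\phi_{ii}^2+2\int\phi_{ii}$. By (10) below, its maximum over $i$ lies in $[\beta,5\beta]$. Thus stability is governed by the hitting time of one walker, and accuracy by that of two, up to the factor in item 2.

In Sections 4.1 and 4.2, we fix $i$ and write $\phi_k=\phi_{ik}$, so that $\phi_k(s)=u_i^\top e^{-Ls}b_k$.

### 4.1 Reduction to the Heat Kernel

Let $\theta>\theta_*$ and $\eta=\theta_*/\theta$. Form a list $\mathcal F'$ from the one in (5) by replacing each of $M_1,\dots,M_N$ with $M'=\theta L-\frac12H$. By (3),
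$$M'\succeq\eta^{-1}\big(\theta_*L-\tfrac12H\big)\succeq\frac{b_kb_k^\top}{\eta N},\tag{9}$$
so $\mathcal F'$ is regular.

**Lemma 9.** $\big|\sqrt{\rho_i-1}-\sqrt{\operatorname{val}_i(\mathcal F')}\big|\le\eta\sqrt{\rho_i}$.

*Proof.* Use the same realization for both lists, and mark the quantities of $\mathcal F'$ with primes. Put
$$\bar f=\sum_jf_j,\qquad\zeta_k=NQ_k^{1/2}f_k=o_k+Q_k^{1/2}\bar f .$$
Since $\mathbf 1^\top M_k=b_k^\top+\frac12\mathbf 1^\top$,
$$\dot{\bar f}=(J-\tfrac12Q_0)\bar f-\sum_kQ_k^{1/2}\big(o_k+\tfrac12Q_k^{1/2}\bar f\big).$$
Thus $\frac d{dt}|\bar f|^2\le|o|^2-|\zeta|^2$. As $|\bar f(0)|=1$, Lemma 6 and (5) give $\|\zeta\|^2\le1+\|o\|^2\le\rho_i$.

Next, let $d=(H\otimes I)(f-f')$. The identity $HM_k=M'H+b_ku_k^\top$ gives
$$\dot d=\mathcal A'd-\frac1N\sum_k(b_k\otimes Q_k^{1/2})\zeta_k,\qquad d(0)=0 .$$
Since $o_k-o_k'=(b_k^\top\otimes Q_k^{1/2})d$, inequality (9) implies
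$$\frac N2\frac{\mathrm d}{\mathrm dt}|d|^2\le-\eta^{-1}|o-o'|^2+|o-o'|\,|\zeta| .$$
Integration yields $\|o-o'\|\le\eta\|\zeta\|\le\eta\sqrt{\rho_i}$. Take suprema over realizations and apply Lemma 6. ∎

**Lemma 10.** $\gamma_i\le\theta\operatorname{val}_i(\mathcal F')\le(1+\eta)^2\gamma_i$.

*Proof.* Let $\alpha=1/(2\theta)$ and $\Lambda=L-\alpha H=M'/\theta$. By (4), $\Lambda$ is positive definite on $\mathbf 1^\perp$. Define $\mathcal O:\mathbf 1^\perp\to L^2(0,\infty)$ by $(\mathcal Oz)(s)=u_i^\top e^{-\Lambda s}z$, and set
$$\chi_k(s)=(\mathcal Ob_k)(s)=e^{\alpha s}\phi_k(s).$$
We first show that $\theta\operatorname{val}_i(\mathcal F')=\tau(\chi)^2$.

Let $Y$ be feasible, and put $B=M'Y+YM'$. Then $B\succeq b_kb_k^\top$ and $\mathbf 1^\top B\mathbf 1=0$, so $B\mathbf 1=0$. Integrating the derivative of $u_i^\top e^{-\Lambda s}Ye^{-\Lambda s}u_i\ge0$ gives
$$\theta Y_{ii}\ge\int_0^\infty u_i^\top e^{-\Lambda s}Be^{-\Lambda s}u_i\,ds=\operatorname{tr}(\mathcal OB\mathcal O^*)\ge\tau(\chi)^2 .$$

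Conversely, let $\mathcal T$ enclose $\chi$, and let $\Pi$ be the orthogonal projection onto $\ker\mathcal O$. We have $b_k=\mathcal O^+\chi_k+\Pi b_k$ and $|b_k|\le N$. Hence, for $\delta>0$,
$$B=(1+\delta)\,\mathcal O^+\mathcal T\mathcal O^{+*}+(1+\delta^{-1})N^2\Pi\ \succeq\ b_kb_k^\top .$$
The matrix $Y=\theta^{-1}\int_0^\infty e^{-\Lambda s}Be^{-\Lambda s}ds\succeq0$ satisfies $M'Y+YM'=B$ and $\theta(LY+YL)=B+Y$. It is therefore feasible, and
$$\theta Y_{ii}=\operatorname{tr}(\mathcal OB\mathcal O^*)\le(1+\delta)\operatorname{tr}\mathcal T .$$
This proves the identity.

Multiplication by $e^{-\alpha s}$ is a contraction, so $\tau(\phi)\le\tau(\chi)$. For the other direction, note that $\phi_k(\cdot+t)=\sum_jc_j\phi_j$ with $c=e^{-Lt}b_k/N$. Put $t=\theta_*r$ and $\nu_l=\theta_*\lambda_l-\frac12\ge1$. By (3),
$$\Big(\sum_j|c_j|\Big)^2\le\frac{|e^{-Lt}b_k|^2}N\le\max_{l\ge2}\nu_le^{-(2\nu_l+1)r}\le\frac{e^{-2r}}{er}.$$
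Lemma 1(c) gives $\tau(1_{[t,\infty)}\phi)\le e^{-r}(er)^{-1/2}\tau(\phi)$. Finally,
$$\chi=\phi+\int_0^\infty\alpha e^{\alpha t}\,1_{[t,\infty)}\phi\,dt,\qquad\alpha t=\eta r/2\le r/2 .$$
The triangle inequality for $\tau$ now yields
$$\tau(\chi)\le\Big(1+\frac\eta2\int_0^\infty\frac{e^{-r/2}}{\sqrt{er}}\,dr\Big)\tau(\phi)=\Big(1+\eta\sqrt{\tfrac\pi{2e}}\Big)\tau(\phi)\le(1+\eta)\tau(\phi).\qquad\blacksquare$$

### 4.2 Comparison with Hitting Times

For any node $k$, put $w_l=N\omega_l(k)^2$. Then
$$\|\phi_{kk}\|^2=\sum_{l,l'\ge2}\frac{w_lw_{l'}}{\lambda_l+\lambda_{l'}}\ge\frac\lambda2\Big(\sum_{l\ge2}\frac{w_l}{\lambda_l}\Big)^2,\qquad\text{so}\qquad\beta\ge\frac{\lambda h^2}2\ge\frac h2 .\tag{10}$$

**Lemma 11.** With $m=3+\ln(\lambda_N/\lambda)$, we have $\gamma_i\le K\beta\ln^2m$.

*Proof.* The Mellin transform
$$(\mathcal Mf)(\xi)=(2\pi)^{-1/2}\int_0^\infty f(t)\,t^{-1/2+\imath\xi}\,dt$$
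is an isometry into $L^2(\mathbb R;\mathbb C)$, which we regard as a real Hilbert space. Let $d=2\ln m$, and let $\mathcal M_d=1_{\{|\xi|\le d\}}\mathcal M$. We treat high frequencies through the spectrum of $L$, and low frequencies through the random walk.

*Step 1: high frequencies.* The spectral expansion of $\phi_k$ gives
$$(\mathcal M-\mathcal M_d)\phi_k=\sum_{l\ge2}\frac{N\omega_l(i)\omega_l(k)}{\sqrt{\lambda_l}}\,c(\ln\lambda_l),\qquad c(v)=\frac{\Gamma(\frac12+\imath\xi)}{\sqrt{2\pi}}\,e^{-\imath\xi v}\,1_{\{|\xi|>d\}} .$$
Since $|\Gamma(\frac12+\imath\xi)|^2=\pi/\cosh\pi\xi$, both $\|c\|$ and $\|c'\|$ are at most $Ke^{-d}$. Lemma 1(d) on $[\ln\lambda,\ln\lambda_N]$ gives $\tau(c)\le K\sqrt m\,e^{-d}$.

Cover the nonzero spectrum by at most $2m$ dyadic intervals. Within one interval, $\lambda_l+\lambda_{l'}\le3\sqrt{\lambda_l\lambda_{l'}}$. The identity in (10) then shows that $\sum w_l\lambda_l^{-1/2}\le\sqrt{3\beta}$ over that interval, for every node. Since $2|\omega_l(i)\omega_l(k)|\le\omega_l(i)^2+\omega_l(k)^2$, the coefficients above have absolute sum at most $Km\sqrt\beta$. Hence
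$$\tau\big((\mathcal M-\mathcal M_d)\phi\big)\le Km^{3/2}e^{-d}\sqrt\beta\le K\sqrt\beta .$$

*Step 2: an $L^1$ estimate.* For $t_1>0$, we claim that
$$\tau\big\{\mathcal M_dr:\ r\in L^2,\ \operatorname{supp}r\subset[t_1,\infty),\ \|r\|_{L^1}\le1\big\}\le Kd/\sqrt{t_1}.\tag{11}$$
Indeed, $\mathcal M_dr=\int r(t)\,\tilde c(\ln t)\,dt$, where $\tilde c(v)=(2\pi)^{-1/2}e^{(-1/2+\imath\xi)v}1_{\{|\xi|\le d\}}$. We have $\|\tilde c(v)\|^2=de^{-v}/\pi$ and $\|\tilde c'\|\le2d\|\tilde c\|$. Apply Lemma 1(d) on $[\ln t_1,\infty)$ with $\alpha=2d$, and then Lemma 1(c).

*Step 3: first passage.* The function $\phi_i$ is positive and decreasing, with $\|\phi_i\|^2\le\beta$. By Lemma 1(b), it suffices to treat the nodes $k\ne i$. Start the walk at $k$, and let $T$ be its first visit to $i$. Symmetry of the heat kernel and the strong Markov property give
$$\phi_k(t)=\mathbb E_k\big[\phi_i(t-T)1_{\{T\le t\}}\big]-\mathbb P_k(T>t).$$
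For $j\in\mathbb Z$ and $s\in[2^j,2^{j+1})$, write
$$\phi_i(t-s)1_{\{s\le t\}}=\sigma_j(t)+r_s(t),\qquad\sigma_j=\phi_i\,1_{[2^j,\infty)} .$$
Expectations lie in closed convex hulls. By Lemma 1, it remains to bound $\tau$ for the images under $\mathcal M_d$ of three families: $(\sigma_j)$, $(r_s)$ and $(\mathbb P_k(T>\cdot))$.

*Step 4: the truncations.* At most $2m$ indices satisfy $1/\lambda_N<2^j<1/\lambda$. By Lemma 2, they contribute at most $K\sqrt\beta\ln m$.

For $2^j\ge1/\lambda$, we have $\|\sigma_j\|^2\le e^{-2\lambda2^j}\beta$, and these bounds sum to at most $\beta$. For $2^j\le1/\lambda_N$, we have $\|\sigma_j-\phi_i\|^2\le2^j(N-1)^2$. These bounds sum to at most $2(N-1)^2/\lambda_N\le4\beta$, because $\phi_i(t)\ge(N-1)e^{-\lambda_Nt}$. Lemma 1 gives $\tau(\mathcal M_d\sigma)\le\tau(\sigma)\le Kd\sqrt\beta$.

*Step 5: the remainders.* Let $\bar\phi(t)=t^{-1}\int_0^t\phi_i$, which is decreasing. For $s\in[2^j,2^{j+1})$, the function $r_s$ is supported in $[2^j,\infty)$. Monotonicity of $\phi_i$ gives
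$$\|r_s\|_{L^1}=\int_{2^j}^s\phi_i+\int_0^s\phi_i\le4\cdot2^j\,\bar\phi(2^j).$$
By (11), Lemma 1(b) and Hardy's inequality $\|\bar\phi\|\le2\|\phi_i\|$,
$$\tau\{\mathcal M_dr_s:s>0\}^2\le Kd^2\sum_j2^j\bar\phi(2^j)^2\le Kd^2\|\bar\phi\|^2\le Kd^2\beta .$$

*Step 6: the survival functions.* We have $\mathbb E_kT=N(L^+_{ii}-L^+_{ik})\le2h$. The restriction of $\mathbb P_k(T>\cdot)$ to $[2^j,2^{j+1})$ therefore has $L^1$ norm at most $\min(2^j,2h)$. By (11), Lemma 1(a) and (10), this family contributes at most
$$Kd\sum_j2^{-j/2}\min(2^j,2h)\le Kd\sqrt h\le Kd\sqrt\beta .$$

Adding the contributions gives $\tau(\phi)\le Kd\sqrt\beta$. ∎

### 4.3 Proof of Theorem 2

Item 2 follows from Lemmas 1(b) and 11. Together with (10), it gives $h\le2\gamma$.

For item 1, put $q=\theta_*/\gamma$, so that $q\le3h/(2\gamma)\le3$. Let $r=\sqrt\varepsilon$ and $\rho=\max_i\rho_i$. Parametrize the gain by $s=\sqrt{\gamma/\theta}$, so that $\eta=qs^2$. For $\eta<1$, Lemmas 9 and 10 give
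$$s-\eta\sqrt\rho\ \le\ \sqrt{\rho-1}\ \le\ (1+\eta)s+\eta\sqrt\rho .\tag{12}$$

First take $s=r/(1+3qr)$. Then $s+3\eta\le r$, and in particular $\eta\le1/3$. Using $\sqrt\rho\le1+\sqrt{\rho-1}$ in (12), we obtain
$$(1-\eta)\sqrt{\rho-1}\le s+2\eta\le(1-\eta)r .$$
This gain therefore achieves $\rho\le1+\varepsilon$.

Conversely, suppose that a gain with parameter $s$ achieves $\rho\le1+\varepsilon$. By Theorem 1, it has $\eta<1$, and every larger gain achieves the same bound. Thus (12) gives $s\le3$, and $s'\le r+2qs'^2$ for all $0<s'\le s$.

- If $8qr<1$, the last inequality fails at $s'=2r$. Hence $s<2r$, and so $s\le r(1+8qr)$.
- If $8qr\ge1$, then $s\le3(8qr)^2\le576\,qr^2$.

Since $\kappa=g\gamma/s^2$, we conclude that
$$(1+576\,qr)^{-2}\le\frac{\varepsilon\kappa_\varepsilon}{g\gamma}\le(1+3qr)^2 .$$
As $qr\le3$, this proves item 1.

The asymptotics of $\beta$ and $\gamma$ on the ring are proved in the Appendix. On the ring, $h=(N^2-1)/12$, so $h/\gamma\to0$. Item 1 then gives the asymptotics of $\kappa_\varepsilon$. ∎

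## 5 Examples

Consider two nodes with $g=1$, for which $\kappa_*=3/4$. Take $A=1/2$, $W=0$, $C_1=1$, $C_2=0$ and $R_1=R_2=P_0=1$. Then
$$A^*=\begin{bmatrix}-\frac32-\kappa&\kappa\\ \kappa&\frac12-\kappa\end{bmatrix},\qquad\det A^*=\kappa-\tfrac34 .$$
The filter is unstable for $1/4<\kappa<3/4$, although these gains satisfy the condition of [4]. The absence of process noise is not essential. Taking $A=(1-W)/2$ with a small $W>0$ only shifts the eigenvalues by $-W/2$.

For this graph, (5) has a closed form. Put $\nu=\sqrt{1+4\kappa}$. In the eigenbasis of $L$, the constraint $LY+YL\succeq0$ forces $Y=\operatorname{diag}(y_1,y_2)$. The other constraints reduce to $y_1\ge0$, $\nu^2y_2\ge2$ and
$$y_1(\nu^2y_2-2)\ge(y_1+y_2)^2 .$$
For fixed $Y_{ii}=(y_1+y_2)/2$, the maximum of the left side is $\nu^2(Y_{ii}-\nu^{-2})^2$. Hence
$$\rho_i(\kappa)=1+\frac1{\nu(\nu-2)}\qquad(\kappa>3/4).$$
For instance, $\kappa=2$ guarantees a ratio of $4/3$ for every admissible system, and no smaller constant is valid.

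The table compares three families of graphs as $N\to\infty$. On the complete graph, all $\phi_{ik}$ are multiples of $e^{-Ns}$, so $\gamma=\beta=(N-1)^2/(2N)$. On bounded-degree expanders, all nonzero eigenvalues are of order one, so $h$ has order $N$, while $\beta$ and $\gamma$ have order $N^2$.

| Graph | $1/(2\lambda)$ | Stability: $\kappa_*/g$ | Accuracy: $\varepsilon\kappa_\varepsilon/g$ |
|---|---|---|---|
| Complete | $1/(2N)$ | $1-1/(2N)$ | $\sim N/2$ |
| Bounded-degree expander | $\Theta(1)$ | $\Theta(N)$ | $\Theta(N^2)$ |
| Ring | $\Theta(N^2)$ | $\Theta(N^2)$ | $\sim N^2\ln N(\ln\ln N)^2/(2\pi^3)$ |

## 6 Conclusions

Under Assumptions 1–3, ODEFTC can be tuned to any prescribed relative accuracy from the graph and the bound $g$ alone. We obtained the exact stability threshold and the exact worst-case covariance ratio, which is not increased by time variation or by state dimensions above $N$. The gains for stability and accuracy are governed by the hitting times of one and two random walkers, the latter up to a sharp factor of order $(\ln\ln N)^2$. These are worst-case statements for a fixed undirected graph with noiseless continuous communication, and a particular system may need less gain.

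## Appendix

We compute $\beta$ and $\gamma$ on the ring $\mathbb Z_N$. By symmetry, take $i=0$ and $0\le k\le N/2$. Put $\ell(x)=2-2\cos x$ and $x_l=2\pi l/N$. The heat kernel is
$$p_s(k)=\frac1N\sum_{l\in\mathbb Z_N}e^{-s\ell(x_l)}e^{\imath kx_l},$$
and we set $q_k(s)=\phi_k(s)/N=p_s(k)-1/N$. We have $\ell(x_l)\ge16l^2/N^2$ for $|l|\le N/2$. Comparison with a Gaussian integral then gives
$$\frac1N\sum_{l\ne0}\ell(x_l)^re^{-s\ell(x_l)}\le K(1+s)^{-r-1/2}e^{-s/N^2}\qquad(r=0,1).\tag{13}$$

**Approximation by truncations.** For $1\le k\le N/2$, we claim that
$$\|q_k-\psi_k\|\le K,\qquad\text{where }\ \psi_k(s)=(4\pi s)^{-1/2}\,1_{[k^2,N^2]}(s).\tag{14}$$

For $s<k^2$, we use summation by parts. The function $e^{-s\ell}$ has total variation at most $2$ on the circle, and $|1-e^{2\pi\imath k/N}|\ge4k/N$. Hence $0\le p_s(k)\le1/(2k)$, and $|q_k(s)|\le1/(2k)$.

For $k^2\le s\le N^2$, the inequality $1-\cos kx\le k^2\ell(x)/2$ and (13) give $|p_s(k)-p_s(0)|\le Kk^2s^{-3/2}$. The Riemann sum $p_s(0)$ is within $2/N$ of
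$$\frac1{2\pi}\int_{-\pi}^\pi e^{-s\ell(x)}dx=(4\pi s)^{-1/2}+O(s^{-3/2}).$$
Thus $|q_k-\psi_k|\le K(k^2s^{-3/2}+1/N)$ in this range.

For $s>N^2$, (13) gives $|q_k(s)|\le Ks^{-1/2}e^{-s/N^2}$. Squaring and integrating the three estimates proves (14).

**Increments.** Let $\Delta_j=q_{j+1}-q_j$. As a function of $j$, its discrete Fourier transform is $D_s(x_l)$, where $D_s(x)=(e^{\imath x}-1)e^{-s\ell(x)}$. Parseval's identity and (13) give
$$\sum_j\Delta_j(s)^2\le K(1+s)^{-3/2}e^{-2s/N^2}.\tag{15}$$
We also apply Parseval's identity to $(1-e^{2\pi\imath j/N})\Delta_j$. Since $|D_s'(x)|\le(1+2sx^2)e^{-s\ell(x)}$, this gives
$$\sum_{0\le j\le N/2}j^2\Delta_j(s)^2\le\frac N{16}\sum_l|D_s(x_l)-D_s(x_{l-1})|^2\le\frac\pi8\int_{-\pi}^\pi|D_s'|^2\,dx\le K(1+s)^{-1/2}.$$
Combine the two estimates by Cauchy–Schwarz and integrate over $s$:
$$\sum_{0\le j<N/2}(j+1)\|\Delta_j\|^2\le K\int_0^\infty\frac{e^{-s/N^2}}{1+s}\,ds\le K\ln N .\tag{16}$$

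**Asymptotics.** For $k\ge1$, let $k'$ be the largest power of two not exceeding $k$, and set $0'=1$. By Cauchy–Schwarz,
$$\langle q_k-q_{k'},z\rangle^2\le\sum_{0\le j<N/2}(j+1)\langle\Delta_j,z\rangle^2 .$$
So (16) shows that the family $(q_k-q_{k'})$ has $\tau\le K\sqrt{\ln N}$.

The index $k'$ takes the $m=\lfloor\log_2N\rfloor$ values $1,2,\dots,2^{m-1}$. By (14), each $q_{2^j}$ is within distance $K$ of
$$\sigma_j(s)=(4\pi s)^{-1/2}\,1_{[4^j,4^m]}(s).$$
Lemma 1 therefore gives $|\tau(q)-\tau(\sigma)|\le K\sqrt{\ln N}$. The $\sigma_j$ are the tail sums of $m$ orthogonal functions, each of squared norm $(\ln4)/(4\pi)$. By Lemma 2,
$$\tau(\sigma)^2\sim\frac{m\ln4}{4\pi}\cdot\frac{\ln^2m}{\pi^2}\sim\frac{\ln N\,(\ln\ln N)^2}{2\pi^3}.$$
The error $K\sqrt{\ln N}$ is negligible compared with $\tau(\sigma)$, so
$$\gamma=N^2\tau(q)^2\sim\frac{N^2\ln N\,(\ln\ln N)^2}{2\pi^3}.$$

Finally, (14) and (15) give $\|q_0-\psi_1\|\le K$. Since $\|\psi_1\|^2=(\ln N)/(2\pi)$, we obtain $\beta=N^2\|q_0\|^2\sim N^2(\ln N)/(2\pi)$. ∎

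## References

[1] R. E. Kalman and R. S. Bucy, "New results in linear filtering and prediction theory," *Journal of Basic Engineering*, vol. 83, pp. 95–108, 1961.

[2] S. Battilotti, F. Cacace, M. d'Angelo, and A. Germani, "Asymptotically optimal consensus-based distributed filtering of continuous-time linear systems," *Automatica*, vol. 122, 109189, 2020.

[3] I. Perez-Salesa, R. Aldana-López, and C. Sagüés, "ODEFTC: Optimal distributed estimation based on fixed-time consensus," *Information Fusion*, vol. 116, 102783, 2025.

[4] I. Perez-Salesa, R. Aldana-López, and C. Sagüés, "A note on optimal distributed state estimation for linear time-varying systems," arXiv:2510.18712, 2025.

[5] X. Lyu, S. Li, D. Shi, and L. Shi, "On the effects of modeling errors on distributed continuous-time filtering," arXiv:2408.06718, 2024.

[6] J. Qian, P. Duan, Z. Duan, G. Chen, and L. Shi, "Consensus-based distributed filtering with fusion step analysis," arXiv:2112.06395, 2021.

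[7] M. Henzinger, J. Upadhyay, and S. Upadhyay, "Almost tight error bounds on differentially private continual counting," in *Proc. SODA*, 2023; arXiv:2211.05006.

[8] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Mathematical Programming*, vol. 161, pp. 307–345, 2017.

[9] J. A. Ball, G. J. Groenewald, and S. ter Horst, "Bounded real lemma and structured singular value versus diagonal scaling: the free noncommutative setting," arXiv:1408.0519, 2014.

[10] A. Belovs and D. Yolcu, "One-way ticket to Las Vegas and the quantum adversary," arXiv:2301.02003, 2023.

[11] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.
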